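\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Real}{\mathbf{R}}
\newcommand{\rd}{\mathop{}\!\mathrm{d}}
\newcommand{\eqdist}{\stackrel{\text{\upshape\tiny D}}{=}}
\newcommand{\minorderd}{{\operatorname{min}}^{(d)}}

\title{A short contraction proof for the recursive distributional equations
of the mean-field TSP and $d$-factor problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum weight $d$-factor problem with independent exponential edge-weights
leads to a recursive distributional equation (RDE), which describes matching when
$d=1$ and the traveling salesman problem (TSP) when $d=2$. Khandwawala showed that
for every $d$ this equation has exactly one solution, and that, from any initial law
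on $\Real$ whose positive part has finite mean, the even and odd iterates of the
associated operator converge to opposite shifts of the solution. We give a short,
self-contained proof. After four steps the iterate lies between two shifts of the
solution, and an elementary inequality shows that the gap between the shifts then
shrinks geometrically. This replaces the sharp tail asymptotics and the compactness
argument of the original proof. It also gives a rate: the uniform error after $2k$
steps is $O((3/4)^k)$, with a constant depending on $d$ and on the initial law.

\medskip
\noindent\emph{AMS subject classifications:} 60E05, 60C05, 68Q87.

\noindent\emph{Keywords:} contraction, fixed point, matching, mean-field, recursive
distributional equation, traveling salesman problem.
\end{abstract}

\section{Introduction}\label{sec:introduction}

This note concerns a family of fixed point equations for probability laws on
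$\Real$ that come from optimization on randomly weighted complete graphs. There are
two basic questions about such a \emph{recursive distributional equation} (RDE). The
first is whether it determines a law, from which one hopes to read off the limiting
optimal cost. The second is whether iteration finds that law, which matters in the
analysis of belief propagation. For the family considered here both questions were
answered by Khandwawala \cite{Kha2014}. Our purpose is to give a simpler proof of
his theorem.

The underlying problem is to find a spanning $d$-regular subgraph, or
\emph{$d$-factor}, of least total weight in a complete or complete bipartite graph
with independent exponential edge-weights. For $d=1$ this is minimum weight perfect
matching. For $d=2$, on the complete graph, the optimal cost agrees asymptotically
with that of the traveling salesman problem (TSP), by a theorem of Frieze
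\cite{Fri2004}.

After rescaling, a large weighted complete graph looks locally like the Poisson
weighted infinite tree \cite{Ald2001}. Comparing the optimization problem at the
root of this tree with the problems at its children suggests the RDE
\begin{equation}\label{eq:rde}
 X\eqdist\minorderd_j(\xi_j-X_j).
\end{equation}
Here $\minorderd$ selects the $d$-th smallest term, $(\xi_j)$ is a unit rate Poisson
process on $[0,\infty)$, and the $X_j$ are copies of $X$, independent of one another
and of $(\xi_j)$. See \cite[Sections~7.3--7.5]{AldBan2005} for the background. If
the $X_j$ have complementary cdf $F$, then the number of terms $\xi_j-X_j$ not
exceeding $x$ is Poisson with mean $\int_{-x}^\infty F$. So the right-hand side of
\eqref{eq:rde} has complementary cdf
\begin{equation}\label{eq:T}
 TF(x)=P\bigl(IF(x)\bigr),\qquad\text{where}\quad
 IF(x)=\int_{-x}^\infty F(t)\rd t,\quad
 P(y)=e^{-y}\sum_{i=0}^{d-1}\frac{y^i}{i!},
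\end{equation}
and \eqref{eq:rde} reads $TF=F$.

For $d=1$, Aldous \cite{Ald2001} identified the solution as the logistic law, and
Salez and Shah \cite{SalSha2009} determined the behavior of the iterates of $T$. For
$d=2$ the equation appears in the work of Krauth and M\'ezard \cite{KraMez1989}.
Parisi and W\"astlund \cite{ParWas2012} proved existence and uniqueness in that case
by reducing it to an ordinary differential equation. Khandwawala \cite{Kha2014}
treated the fixed point and the iterates for all $d$. His proof follows the
horizontal displacement between consecutive iterates. It uses matching upper and
lower tail bounds to show that the oscillation of this displacement decreases
strictly, makes the tail estimates uniform along the orbit, and concludes with the
Arzel\`a--Ascoli theorem. The proof in \cite{SalSha2009} also rests on compactness,
and neither argument gives a rate of convergence.

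Let $\mathcal{D}$ be the set of complementary cdfs $F$ of real-valued random
variables for which $\int_0^\infty F<\infty$. When this integral is infinite we have
$TF\equiv P(\infty)=0$, so every solution of \eqref{eq:rde} lies in $\mathcal{D}$.
We prove the following result. It is Theorem~1 of \cite{Kha2014}, with the last
sentence added.

\begin{theorem}\label{thm:main}
Let $d\ge1$ be an integer. The map $T$ has exactly one fixed point $F_d$. To each
$F\in\mathcal{D}$ there corresponds $\gamma\in\Real$ such that, for all $x\in\Real$,
\begin{equation}\label{eq:limits}
 \lim_{k\to\infty}T^{2k}F(x)=F_d(x-\gamma),\qquad
 \lim_{k\to\infty}T^{2k+1}F(x)=F_d(x+\gamma).
\end{equation}
In both limits the error is at most $C(3/4)^k$, where $C$ depends only on $d$
and~$F$.
\end{theorem}

The proof, given in the next section, has three lemmas. Lemma~\ref{lem:exist}
constructs $F_d$, and Lemma~\ref{lem:enter} places $T^4F$ between two shifts of
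$F_d$. The main point is Lemma~\ref{lem:contract}, which shows that $T^2$ reduces
the gap between two such shifts by an explicit factor. The idea is to look at the
single number $IF(0)$, which cannot be close to both its upper and its lower bound.
Whatever slack there is at $0$ persists on $[0,\infty)$, because it is the integral
of a nonnegative function over a growing interval. The map $T$ carries this slack to
$(-\infty,0]$, and from the endpoint $0$ it spreads over $[0,\infty)$ once more. The
bounds thus improve on the whole line, with no need to examine the tails.

Several ingredients come from earlier work. Comparison with shifts of the fixed
point is the method of Salez and Shah \cite{SalSha2009}. The conserved quantity in
Lemma~\ref{lem:exist} is that of Parisi and W\"astlund
\cite[Proposition~2.1]{ParWas2012}, written for general $d$. Lemma~\ref{lem:enter}
is the analogue of \cite[Lemma~5.1]{SalSha2009}, and we prove it in the way that
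Salez \cite[Lemma~1]{Sal2015} compares two solutions of the matching equation in
pseudo-dimension greater than one. The uniqueness proof in
\cite[Section~4]{Sal2015} is the closest precedent we know for
Lemma~\ref{lem:contract}. It too passes an improved shift from one tail to the
other, but it concerns two fixed points and does not quantify the improvement.
Adding the gains at the two ends of an interval to obtain a contraction is familiar
from Doeblin's argument for Markov chains. None of these results is assumed below.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We have $P(0)=1$, $\int_0^\infty P=d$ and $P'(y)=-e^{-y}y^{d-1}/(d-1)!$. In
particular $P$ is strictly decreasing and $1$-Lipschitz on $[0,\infty)$. For
$F\in\mathcal{D}$, the function $IF$ is continuous and nondecreasing, it vanishes at
$-\infty$, and $IF(x)/x\to F(-\infty)=1$ as $x\to\infty$. Hence $TF$ is a strictly
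positive complementary cdf, and
\begin{equation}\label{eq:tail}
 TF(x)=O(e^{-x/2})\quad\text{as }x\to\infty.
\end{equation}
Thus $T$ maps $\mathcal{D}$ into itself. A change of variable shows that $T$ sends
$F(\cdot-s)$ to $TF(\cdot+s)$, so $T^2$ commutes with shifts.

\begin{lemma}\label{lem:exist}
The map $T$ has a fixed point $F_d\in\mathcal{D}$ that is strictly decreasing and
$1$-Lipschitz.
\end{lemma}

\begin{proof}
Set $P(y)=1$ for $y<0$ and let $Q(y)=\int_0^yP$. This function is strictly
increasing, with $Q(0)=0$ and $Q(\infty)=d$. Define $y_0>0$ by $Q(y_0)=d/2$. Since
$P$ is Lipschitz, the system
\[
 u'=P(v),\qquad v'=-P(u),\qquad u(0)=v(0)=y_0
\]
has a unique solution on $\Real$. The pair $(v(-x),u(-x))$ is also a solution, so
$v(x)=u(-x)$. The derivative of $Q(u)+Q(v)$ is zero. Therefore
\[
 u'(x)=P\bigl(u(-x)\bigr)\qquad\text{and}\qquad
 Q\bigl(u(x)\bigr)+Q\bigl(u(-x)\bigr)=d.
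\]
By the first identity, $u$ is strictly increasing and $1$-Lipschitz, and
$u'\ge P(y_0)$ on $[0,\infty)$. So $u(\infty)=\infty$, and the second identity gives
$u(-\infty)=0$. Hence $F_d=P\circ u$ is $1$-Lipschitz and decreases strictly from
$1$ to $0$. Finally $IF_d(x)=\int_{-x}^\infty u'(-t)\rd t=u(x)$, so
$F_d\in\mathcal{D}$ and $TF_d=F_d$.
\end{proof}

We keep the notation $u=IF_d$. This is an increasing bijection from $\Real$ to
$(0,\infty)$, with $u'(x)=F_d(-x)$. Say that an interval $[a,b]$ \emph{brackets}
$F\in\mathcal{D}$ if
\[
 F_d(x-a)\le F(x)\le F_d(x-b)\qquad\text{for all }x\in\Real.
\]
The identities $\int_{-x}^\infty F_d(t-s)\rd t=u(x+s)$ and $P\circ u=F_d$ have two
consequences.
\begin{itemize}
\item[(a)] If $[a,b]$ brackets $F$, then $[-b,-a]$ brackets $TF$.
\item[(b)] If $u(x+a)\le IF(x)\le u(x+b)$ for all $x\ge0$, then
\[
 u(x-b)\le ITF(x)\le u(x-a)\qquad\text{for all }x\le0.
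\]
\end{itemize}
For (a), integrate over $[-x,\infty)$ and then apply the decreasing function $P$.
For (b), apply $P$ to get $F_d(t+b)\le TF(t)\le F_d(t+a)$ for $t\ge0$, and then
integrate over $[-x,\infty)\subset[0,\infty)$.

Every orbit acquires a bracket within four steps.

\begin{lemma}\label{lem:enter}
For each $F\in\mathcal{D}$, some interval $[-r,r]$ brackets $T^4F$.
\end{lemma}

\begin{proof}
Since $1-P(y)\le y$, the bound \eqref{eq:tail} gives
$1-T^2F(x)\le ITF(x)=O(e^{x/2})$ as $x\to-\infty$. Hence
\[
 IT^2F(x)-x=IT^2F(0)-\int_{-x}^0\bigl(1-T^2F(t)\bigr)\rd t
\]
is bounded on $[0,\infty)$. The same holds with $TF$ or $F_d$ in place of $F$. So
there is $K>0$ such that $IT^2F(x)$, $IT^3F(x)$ and $u(x)$ are all within $K$ of $x$
for $x\ge0$. For $G\in\{T^2F,T^3F\}$ it follows that
\begin{equation}\label{eq:enter}
 u(x-r)\le IG(x)\le u(x+r)
\end{equation}
holds for $x\ge2K$ when $r=2K$, and hence when $r\ge 2K$. On $[0,2K]$ we have
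$0<IG(0)\le IG\le3K$. As $u(-\infty)=0$ and $u(\infty)=\infty$, a large enough $r$
gives \eqref{eq:enter} for all $x\ge0$ and both choices of $G$. By (b), the
inequality for $T^2F$ on $[0,\infty)$ implies the one for $T^3F$ on $(-\infty,0]$.
So \eqref{eq:enter} holds on all of $\Real$ for $G=T^3F$. Now apply $P$.
\end{proof}

Next we show that brackets contract.

\begin{lemma}\label{lem:contract}
If an interval of length $2r$ brackets $F\in\mathcal{D}$, then a subinterval of
length at most $2r\bigl(1-F_d(r)^2\bigr)$ brackets $T^2F$.
\end{lemma}

\begin{proof}
As $T^2$ commutes with shifts, we may take the interval to be $[-r,r]$. By (a) it
brackets $TF$ as well. Put $c=F_d(r)$, so that $c\le u'\le1$ on $[-r,r]$.

For any $G$ bracketed by $[-r,r]$ and any $s,t\ge0$, we claim that
\begin{equation}\label{eq:spread}
\begin{aligned}
 &u(-r)+s\le IG(0)\le u(r)-t\\
 &\qquad\Longrightarrow\quad
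 u(x-r+s)\le IG(x)\le u(x+r-t)\quad\text{for all }x\ge0.
\end{aligned}
\end{equation}
Indeed, $IG(x)-u(x-r)$ and $u(x+r)-IG(x)$ are integrals of nonnegative functions
over $[-x,\infty)$, so they are nonnegative and nondecreasing in $x$. The hypothesis
therefore gives $u(x-r)+s\le IG(x)\le u(x+r)-t$ for $x\ge0$, and the claim follows
because $u$ is $1$-Lipschitz.

Let $\alpha=IF(0)-u(-r)$ and $\beta=u(r)-IF(0)$. These numbers are nonnegative, and
\begin{equation}\label{eq:slack}
 \alpha+\beta=u(r)-u(-r)\in[2cr,2r].
\end{equation}
Applying \eqref{eq:spread} to $F$ with $(s,t)=(\alpha,\beta)$, and then (b), we get
\begin{equation}\label{eq:left}
 u(x-r+\beta)\le ITF(x)\le u(x+r-\alpha)\qquad\text{for all }x\le0.
\end{equation}
At $x=0$, since $u'\ge c$ on $[-r,r]$, this gives
$u(-r)+c\beta\le ITF(0)\le u(r)-c\alpha$. Applying \eqref{eq:spread} to $TF$, we
obtain
\begin{equation}\label{eq:all}
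 u(x-r+c\beta)\le ITF(x)\le u(x+r-c\alpha)
\end{equation}
for all $x\ge0$. For $x\le0$, \eqref{eq:all} follows from \eqref{eq:left} because
$c\le1$. Applying $P$ to \eqref{eq:all} shows that $[-r+c\alpha,\,r-c\beta]$
brackets $T^2F$. By \eqref{eq:slack}, its length is
$2r-c(\alpha+\beta)\le2r(1-c^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F_d$ be as in Lemma~\ref{lem:exist}, and let $F\in\mathcal{D}$.
Lemmas~\ref{lem:enter} and \ref{lem:contract} give compact intervals
$J_2\supset J_3\supset\cdots$, of lengths $2r_2\ge2r_3\ge\cdots$, such that $J_k$
brackets $T^{2k}F$ and
\begin{equation}\label{eq:recursion}
 r_{k+1}\le\bigl(1-F_d(r_k)^2\bigr)r_k\le\bigl(1-F_d(r_2)^2\bigr)r_k.
\end{equation}
Since $F_d(r_2)>0$, the intervals shrink geometrically to a point $\gamma$. By (a),
$-J_k$ brackets $T^{2k+1}F$. As $\gamma\in J_k$ and $F_d$ is $1$-Lipschitz, for all
$x$ we have
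\[
 \bigl|T^{2k}F(x)-F_d(x-\gamma)\bigr|\le2r_k,\qquad
 \bigl|T^{2k+1}F(x)-F_d(x+\gamma)\bigr|\le2r_k.
\]
This proves \eqref{eq:limits}. If $F$ is itself a fixed point, then
\eqref{eq:limits} says that $F(x)=F_d(x-\gamma)=F_d(x+\gamma)$. Since $F_d$ is
strictly decreasing, $\gamma=0$ and $F=F_d$. This completes the proof of the theorem
as stated in \cite{Kha2014}.

It remains to obtain the ratio $3/4$. For $0\le i<d$ we have
\[
 \int_{y}^\infty e^{-t}\frac{t^i}{i!}\rd t
 =e^{-y}\sum_{j=0}^{i}\frac{y^j}{j!}\le P(y).
\]
Summing over $i$ at $y=y_0$ gives $d/2=\int_{y_0}^\infty P\le d\,P(y_0)$, so
$F_d(0)=P(y_0)\ge1/2$. The function $F_d^2$ is $2$-Lipschitz, so
\eqref{eq:recursion} yields
\[
 r_{k+1}\le\bigl(\tfrac34+2r_k\bigr)r_k\le\tfrac34\,e^{3r_k}\,r_k.
\]
We already know that $\sum_kr_k<\infty$, and hence $r_k=O((3/4)^k)$.
\end{proof}

\end{document}
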